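# Estimating how many reported crimes are recorded when police and survey records cannot be linked

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrest rates per crime committed can be estimated by combining police records with a victimization survey. These estimates presume that the police record every crime reported to them, which appears impossible to check unless the two sources are linked. We show that the recording rate can be estimated without links and without a model for the distribution of crime characteristics, even when each record has a diverging number of lookalikes. With $m$ survey records, $n\ge 4m$ police records, $\mu\geq 1$ lookalikes per record, and a covariate shift of relative size $\varepsilon$, the minimax error has order
$$\min\left\{1,\ \frac{\mu}{\sqrt m}+\mu\varepsilon,\ \frac{\sqrt{n\mu}}{m}+\mu\varepsilon^2\right\}.$$
For a small survey with many lookalikes and no shift, it is asymptotic to $\mu/(3\sqrt m)$. We obtain consistent estimators of the number of crimes and of the likelihood of arrest that allow crimes to go both unreported and unrecorded.

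## 1. Introduction

A crime enters police statistics only if it passes two filters: someone has to tell the police, and the police have to write it down. Research on deterrence and on racial disparities in arrests needs a count of all crimes committed, so it needs the pass rates of both filters.

Fogliato et al. (2023) deal with the first. They use the National Crime Victimization Survey (NCVS) to estimate the probability $\pi(Z)$ that a crime with characteristics $Z$ is reported. They then weight each record of the National Incident Based Reporting System (NIBRS) by $1/\pi(Z)$. This gives estimators of the number of offenses $N$, the arrest rate $q^*$, and the coefficients $\theta_0$ of a regression for arrest.

Their method takes the second filter to let everything through, and they observe that their arrest rates are otherwise too high. Indeed, if reported crimes are recorded with probability $c$, then $q^*$ is overstated by the factor $1/c$. The direct way to find $c$ is to look up survey respondents in police files. As they point out, NCVS and NIBRS do not permit this.

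We ask whether $c$ can be estimated from the two files anyway. Fogliato et al. treat the files as independent samples, but a few crimes appear in both, and this leaves a trace. For each reported crime in the survey, count the police records that resemble it. For each police record, count the *other* police records that resemble it. Without covariate shift, chance resemblances contribute equally to the two counts. The first count also includes the crime's own police record whenever there is one. The difference of the two averages therefore estimates $c$.

We determine how far this observation can be taken. We find the minimax error, up to absolute constants, as a function of the file sizes, the number of lookalikes, and the covariate shift. Without shift, consistent estimation is possible exactly when $\mu=o(\sqrt m+m^2/n)$, whereas the linkage of individual records can fail as soon as $\mu\to\infty$. We also find the exact constant when the survey is small.

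Section 2 reviews earlier work. Sections 3 and 4 describe the data structure and the estimators, and Section 5 states the results. Sections 6 and 7 cover limitations and open questions. All proofs are in the Appendix.

## 2. Related work

Our problem is one of capture-recapture with two lists whose intersection is unobserved. Banks and Pandiani (2001) and Laska et al. (2003) estimate the overlap of unlinked files from dates of birth, whose distribution they take as known. Tancredi and Liseo (2011) and Račinskij, Smith and van der Heijden (2019) fit parametric models with conditionally independent fields. The broken sample literature tests for overlap when the distributions are known (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025).

The closest work is that of Dasylva, Goussanou and Nambeu (2024). Following Blakely and Salmond (2002), they split the number of matches of a record into a Bernoulli term and a count of chance matches, as we do. They prove consistency when the expected number of chance matches is bounded and the counts follow a finite mixture. We need neither condition, because we learn the law of the chance matches from matches *within* a file. In exchange, we must bound or model the shift between the files, which they need not do. Our lower bound shows that consistency is impossible if all of these restrictions are dropped. To our knowledge, no optimal rate was previously known for overlap estimation with an unknown distribution and many lookalikes.

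Several of our tools come from elsewhere. Using a sample's own coincidences to predict those of a new draw goes back to Good (1953). Chatterjee, Diaconis and Holmes (2025) develop an idea of Aldous that uses them to test a single suspicious match. Our second estimator is built on the $\ell_2$ statistic from closeness testing (Chan et al., 2014). A similar principle is used to calibrate detectors from twin beams without pairing photons (Brida et al., 2010). The exact constant comes from a least informative distribution, in the manner of Huber (1964).

In criminology, police discretion over recording has been studied since Black (1970). Comparisons of survey and police totals (Lynch and Addington, 2007) confound this discretion with victims' failure to disclose crimes to interviewers. Record checks separate the two but require identified data (Averdijk and Elffers, 2012). Our estimators target the result of such a check without identifying anyone.

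## 3. Data

### 3.1. The two files

The crimes reported in the jurisdictions covered by the police file are a Poisson number of independent copies of $(V,W,I,D)$. Here $V$ is the victim's description of the crime and $W$ is the police's. A description may list ages, sexes, relationship, weapon and month. The indicator $I$ equals 1 if the crime appears in the survey, and $D$ equals 1 if the police record it.

We observe two unordered lists: the values $V_i$ with $I=1$ and the values $W_j$ with $D=1$. Their lengths are $\hat m$ and $\hat n$, with expectations $1\le m\le n$. Let $r=m/n$. Let $p^v$ be the law of $V$ given $I=1$, and $p$ the law of $W$ given $D=1$. Both laws are unknown. The target is
$$c=\mathbb P(D=1\mid I=1).$$

If reported crimes enter the survey at random with probability $f$, then $c$ is the recording rate and $n/m=c/f$. We treat $f$ as unknown, since it includes the probability that a sampled victim responds and discloses the crime. The file sizes then do not determine $c$.

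### 3.2. Lookalikes

Fix a symmetric measurable relation $v\sim w$, read as "$v$ resembles $w$". It may be equality, or it may tolerate discrepancies. Define
$$J_i=\#\{j:W_j\sim V_i\},\qquad J'_j=\#\{k\ne j:W_k\sim W_j\},\qquad J''_i=\#\{k\ne i:V_k\sim V_i\},$$
with averages $\bar J$, $\bar J'$ and $\bar J''$. The expected number of police lookalikes of $v$ is $\lambda(v)=n\,p\{w:w\sim v\}$. The two accounts of one crime resemble each other with probability $a=\mathbb P(V\sim W\mid I=D=1)$.

## 4. Methods

> **Algorithm 1.** Estimation from unlinked files
> 1. Estimate the reporting probability $\pi$ on the survey.
> 2. Count the lookalikes of each record across and within the files.
> 3. Estimate $c$ from these counts.
> 4. Weight police records by the inverse probability of being reported and recorded, and estimate $N$, $q^*$ and $\theta_0$.

### 4.1. Setup

We refer to the following assumptions.

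- **A.1** $\int\lambda^2\,dp\le\mu^2$ for some $\mu\ge1$.
- **A.2** $|dp^v/dp-1|\le\varepsilon$ for some $\varepsilon\in[0,1]$.
- **A.3** Descriptions are discrete, $V=W$, and $\sim$ is equality.

A.1 bounds the root mean square of the expected number of lookalikes. It imposes no smoothness on $p$ and no independence among fields. A.2 bounds the covariate shift. A.3, which implies $a=1$, is the setting in which we study optimality.

Let $\mathcal P=\mathcal P(m,n,\mu,\varepsilon)$ be the class of models that satisfy A.1–A.3 and have expected file sizes in $[m,2m]$ and $[n,2n]$. Let $\mathcal P_0$ be the subclass in which $I$, $D$ and $W$ are independent, so that there is no shift. The minimax error is
$$\mathcal R(\mathcal P)=\inf_{\hat c}\sup_{\mathcal P}\{\mathbb E(\hat c-c)^2\}^{1/2}.$$

### 4.2. The recording rate

Draw a crime given $I=1$ and set $B=D\,1\{V\sim W\}$. Separately, draw $W'$ from $p$. Lemma 1 shows that the counts of a typical survey record and a typical police record are distributed as
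$$J=B+\operatorname{Poisson}(\lambda(V)),\qquad J'=\operatorname{Poisson}(\lambda(W')),$$
where the Poisson variables are drawn given the crimes. In particular,
$$\mathbb EJ-\mathbb EJ'=ac+\int\lambda\,d(p^v-p).\tag{1}$$
We consider three estimators:
$$\hat c_1=\bar J-\bar J',\qquad \hat c_2=\bar J-\frac12\Big(\bar J'+\frac{\hat n}{\hat m}\bar J''\Big),\qquad \hat c_\psi=\frac{\hat m^{-1}\sum_i\psi(J_i)-\hat n^{-1}\sum_j\psi(J'_j)}{\hat n^{-1}\sum_j\Delta\psi(J'_j)}.$$
Here $\psi$ is increasing and $\Delta\psi(k)=\psi(k+1)-\psi(k)$. Each estimator is truncated to $[0,1]$ and set to zero if a file is empty. The second uses coincidences within the survey to cancel the first-order effect of the shift. The third transforms the counts to reduce the variance.

### 4.3. The likelihood of arrest

Now consider all $N$ offenses. As in Fogliato et al., $R$ and $A$ indicate reporting and arrest, and $X$ contains the regressors. The parameter $\theta_0$ solves $\mathbb E[(A-q(X;\theta))X]=0$, where $q(x;\theta)=(1+e^{-\theta^Tx})^{-1}$. We allow recording to depend on crime characteristics, including race.

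- **A.4** Given $R=1$, the indicator $I$ is independent of $(V,W,D)$, and $V$ and $W$ have the same law.
- **A.5** $Z$ is a function of $X$ and also of $W$, and $A\le D\le R$. Moreover, $\mathbb P(R=1\mid X)=\pi(Z)$ and $\mathbb P(D=1\mid R=1,X,W)=c(Z)$, both bounded away from zero.

Under these assumptions, $dp^v/dp=\rho(Z)$ with $\rho(z)=c/c(z)$. Thus the composition of the files gives $c(z)$ up to a constant, and the lookalikes supply the constant. Given estimates $\hat\pi$ and $\hat\rho$, put
$$\hat c_\rho=\bar J-\frac{\sum_j\hat\rho(Z_j)J'_j}{\sum_j\hat\rho(Z_j)},\qquad \hat\omega_j=\frac{\hat\rho(Z_j)}{\hat c_\rho\,\hat\pi(Z_j)}.$$
We set $\hat N=\sum_j\hat\omega_j$ and $\hat q^*=\sum_jA_j/\hat N$, and let $\hat\theta$ solve
$$\sum_j\{A_j-\hat\omega_j\,q(X_j;\theta)\}X_j=0.\tag{2}$$
Taking $\hat\rho=\hat c_\rho=1$ recovers the estimators of Fogliato et al.

## 5. Results

### 5.1. The cost of not linking

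Our main result is that, for all $m\ge1$, $n\ge\max(4m,n_0)$, $\mu\ge1$ and $\varepsilon\in[0,1]$,
$$\boxed{\ \mathcal R(\mathcal P)\asymp\min\left\{1,\ \frac{\mu}{\sqrt m}+\mu\varepsilon,\ \frac{\sqrt{n\mu}}{m}+\mu\varepsilon^2\right\}.\ }\tag{3}$$
Both $n_0$ and the implied constants are absolute. The second term is attained by $\hat c_1$ and the third by $\hat c_2$ (Propositions 1 and 2). Proposition 5 gives the matching lower bound.

Without shift, the simple difference of averages is rate optimal for $\mu\le n/m$. Beyond that point, survey records typically have lookalikes within the survey, and $\hat c_2$ is rate optimal. Consistency is possible if and only if $\mu=o(\sqrt m+m^2/n)$.

Linkage fails much earlier. Suppose that all descriptions are equally likely and $\lambda\equiv\mu$. A survey record's partner is then indistinguishable from a $\operatorname{Poisson}(\mu)$ number of other records, so no rule finds it with probability above $1/\mu$.

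Formula (3) also shows that a shift of fixed size and unrestricted form makes consistency impossible, however large the files are.

### 5.2. The exact constant for a small survey

Suppose that
$$\mu\to\infty,\qquad \mu=o(\sqrt m),\qquad \mu=o(n/m).\tag{4}$$
Then, by Propositions 3 and 4,
$$\mathcal R(\mathcal P_0)=(1+o(1))\,\frac{\mu}{3\sqrt m}.\tag{5}$$
The constant is approached as $\delta\downarrow0$ by $\hat c_\psi$ with
$$\psi(k)=\Psi(k/\mu),\qquad \Psi(x)=3(x+\delta)-\frac2{x+\delta}.\tag{6}$$
This regime is the relevant one for crime data. Fogliato et al. have 11,145 survey incidents, reported or not, against 3.3 million police records. For scale, the leading term of (5) is about $0.05$ when $m=5000$ and $\mu=10$.

### 5.3. Arrests in the presence of unrecorded crimes

A shift that can be modeled need not be small. Suppose that $\hat\pi$ and $\hat\rho$ have uniform relative error $O_p(m^{-1/2})$. For $\hat\rho$, this holds if $c(z)$ depends on a fixed finite set of strata, such as crime type by race, and $\hat\rho$ is the ratio of the stratum's shares in the two files.

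Under A.1, A.4 and A.5, with $a=1$ and $\mu=o(\sqrt m)$, the errors of $\hat N/N$, $\hat q^*$ and $\hat\theta$ are all $O_p(\mu/\sqrt m)$ (Proposition 6). When $\mu\le n/m$, no estimator of $q^*$ based on the two files has a better worst-case rate, even if $\pi$ is known. To see this, take a model in $\mathcal P_0$, let $\pi=1/2$, and let each recorded crime independently lead to arrest with probability $1/2$. Then $q^*=c/4$, and Proposition 4 applies.

If the two accounts can disagree, $\hat q^*$ estimates $aq^*$. It then gives a lower bound for the arrest rate, to accompany the upper bound of Fogliato et al.

The factor $a$ can be removed when agreement on three groups of fields is independent among crimes in both files. Matching on a set $S$ of groups estimates $t_S=c\prod_{k\in S}a_k$, where $a_k>0$ is the agreement probability of group $k$. Hence $c=t_{12}t_{13}t_{23}/t_{123}^2$.

## 6. Limitations

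Our results are theoretical, and we have not applied the estimators to NCVS or NIBRS. An application would have to restrict the survey to the jurisdictions in the police file, which requires finer geography than the public NCVS files provide. Otherwise $c$ measures coverage and recording jointly.

We assume independent crimes and do not treat survey weights or clustering. The optimality results assume that the two accounts agree. Choosing between $\hat c_1$ and $\hat c_2$ uses $\mu$ and $\varepsilon$, and (6) uses $\mu$. We give error bounds but no limiting distributions.

The most serious constraint is that $\hat c_1$ multiplies any unmodeled shift by $\mu$. Systematic differences between victims' and officers' coding are such a shift, and Fogliato et al. report one for injuries. By (3), this sensitivity cannot be avoided when the survey is small. Descriptions should therefore be detailed and built from fields that both sources code alike.

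## 7. Discussion

The assumption that reported crimes are recorded can be examined without identifying any respondent. The information lies in the weak dependence between the two files, and (3) measures how much of it there is. We leave open the exact constant when $\mu$ is comparable to $n/m$, adaptation to an unknown shift, and the optimal rate when $a$ must also be estimated.

## Appendix: Details and proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants $C$ may change from line to line and are absolute unless stated otherwise. Under A.3, $P_w$ and $S_w$ denote the police and survey counts of description $w$, and $\lambda_w=\mathbb EP_w$. The pairs $(P_w,S_w)$ are independent and constitute the data.

### Upper bounds

In this subsection, $m$ and $n$ are the actual expected file sizes. Passing to the nominal sizes of $\mathcal P$ changes (3) only by constants and can only increase $\mu/\sqrt m$.

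We use two facts about a Poisson process $\Phi$ with intensity $\nu$ (Last and Penrose, 2017, Theorems 4.1 and 18.7). The Mecke equation states that, for integrable $F$,
$$\mathbb E\sum_{x\in\Phi}F(x,\Phi)=\int\mathbb EF(x,\Phi+\delta_x)\,\nu(dx).$$
The Poincaré inequality states that, for square-integrable $F$,
$$\operatorname{Var}F(\Phi)\le\int\mathbb E\{F(\Phi+\delta_x)-F(\Phi)\}^2\,\nu(dx).$$

**Lemma 1.** *Assume A.1 and $p^v\le\kappa p$. Let $|\Delta\phi|\le L$, and let $b$ be a function of the description with $|b|\le\kappa$. Set $F=\sum_i\phi(J_i)$ and $F'=\sum_jb(W_j)\phi(J'_j)$. Then*
$$\mathbb EF=m\,\mathbb E\phi(J),\qquad \operatorname{sd}(F)\le\sqrt m\,\big\{\|\phi(J)\|+L(\kappa\mu+\kappa^2r\mu^2)^{1/2}\big\},$$
$$\mathbb EF'=n\,\mathbb E[b(W')\phi(J')],\qquad \operatorname{sd}(F')\le\kappa\sqrt n\,(|\phi(0)|+3L\mu).$$

*Proof.* The number $Y_v$ of police records resembling $v$ is $\operatorname{Poisson}(\lambda(v))$. The means therefore follow from the Mecke equation.

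Adding a crime with marks $(v,w,\iota,d)$ changes $F$ by
$$\iota\,\phi(Y_v+d\,1\{v\sim w\})+d\sum_{i:V_i\sim w}\Delta\phi(J_i).$$
The first term has integrated second moment $m\|\phi(J)\|^2$. The second is bounded by $dL$ times a Poisson variable with mean at most $\kappa r\lambda(w)$. Its integrated second moment is thus at most $L^2n(\kappa r\mu+\kappa^2r^2\mu^2)$. The Poincaré and Minkowski inequalities give the first bound.

The same addition changes $F'$ by at most $d\kappa(|\phi(0)|+2LY_w)$. Since $\|J'\|^2\le\mu+\mu^2\le2\mu^2$, the second bound follows. ∎

Let $\mathcal E$ be the event that $\hat m/m$ and $\hat n/n$ both lie in $[1/2,2]$. By Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le C/m$. Truncation to $[0,1]$ never increases the error and bounds it by 1. We may therefore analyze the untruncated estimator on a good event and add the probability of the complement to the squared error.

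**Proposition 1.** *Under A.1 and A.2, $\|\hat c_1-ac\|\le C\mu/\sqrt m+\mu\varepsilon$.*

*Proof.* Apply Lemma 1 with $\kappa=2$ and $b=1$, first to $\phi(k)=k-\mathbb EJ$ and then to $\phi(k)=k-\mathbb EJ'$. Since $\|J\|$ and $\|J'\|$ are at most $C\mu$,
$$\|(\bar J-\mathbb EJ)1_{\mathcal E}\|\le C\mu/\sqrt m,\qquad \|(\bar J'-\mathbb EJ')1_{\mathcal E}\|\le C\mu/\sqrt n.\tag{7}$$
The integral in (1) is at most $\mu\varepsilon$ in absolute value. ∎

**Proposition 2.** *Under A.1–A.3, $\|\hat c_2-c\|\le C\beta$, where $\beta=\sqrt{n\mu}/m+\mu\varepsilon^2$.*

*Proof.* Since $\lambda\le n$, we may assume $\mu\le n$. Then $m^{-1/2}$ and $\mu/m$ are at most $\beta$. So is $\mu\varepsilon/\sqrt m\le(\mu\varepsilon^2+\mu/m)/2$. Define
$$T(t)=\sum_w\{(S_w-tP_w)^2-S_w-t^2P_w\}.$$
Expanding the square shows that $\hat c_2=-T(\hat r)/(2\hat r\hat m)$, where $\hat r=\hat m/\hat n$.

We first study $T(r)$. Give crime $k$ the weight $u_k=I_k-rD_k$. Since $u_k^2-I_k-r^2D_k=-2rI_kD_k$, we have $T(r)=U-2rO$. Here $O\sim\operatorname{Poisson}(cm)$ counts the crimes in both files, and $U$ is the sum of $u_ku_l$ over ordered pairs of distinct crimes with equal descriptions.

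Let $y_w$ and $\sigma_w^2$ be the mean and variance of $S_w-rP_w$. Then $|y_w|\le\varepsilon r\lambda_w$ and $\sigma_w^2\le3r\lambda_w$. Adding a crime with description $w$ and weight $u$ changes $U$ by $2u(S_w-rP_w)$. The Mecke equation and the Poincaré inequality give
$$\mathbb EU=\sum_wy_w^2,\qquad \operatorname{Var}U\le4\sum_w\sigma_w^2(y_w^2+\sigma_w^2).$$
By A.1, $\sum\lambda_w^2\le n\mu$ and $\sum\lambda_w^3\le n\mu^2$. Hence
$$0\le\frac{\mathbb EU}{2rm}\le\frac{\mu\varepsilon^2}2,\qquad \frac{\operatorname{Var}U}{(2rm)^2}\le\frac{3\mu^2\varepsilon^2}m+\frac{9n\mu}{m^2}.$$
Together with $\|O/m-c\|\le m^{-1/2}$, this yields
$$\|T(r)/(2rm)+c\|\le C\beta.\tag{8}$$

Next write $\hat r=r(1+\tau)$. On $\mathcal E$, we have $|\tau|\le3$ and $|\tau|\le2|\hat m/m-1|+2|\hat n/n-1|$. Thus $\mathbb E[\tau^41_{\mathcal E}]\le C/m^2$. With $H=\sum_jJ'_j$ and $G=\sum_iJ_i-rH$,
$$\frac{T(\hat r)-T(r)}{rm}=-2\tau\frac Gm+\tau^2\frac Hn.\tag{9}$$
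By (1) and Lemma 1,
$$|\mathbb EG|/m\le1+\mu\varepsilon,\qquad \mathbb EH/n\le\mu,\qquad \operatorname{sd}(G/m)+\operatorname{sd}(H/n)\le C\mu/\sqrt m.$$

Let $\zeta=\{n/(\mu m)\}^{1/2}$ and $\mathcal E'=\mathcal E\cap\{|\tau|\le\zeta\}$. The complement of $\mathcal E'$ has probability at most $C/m+C\mu/n\le C\beta^2$. Split $G$ and $H$ into their means and fluctuations. For the means, use the moment bound on $\tau$. For the fluctuations, use $|\tau|\le\zeta$ and $\tau^2\le3\zeta$. The $L^2$ norm of (9) on $\mathcal E'$ is then at most
$$C\left\{\frac{1+\mu\varepsilon}{\sqrt m}+\frac\mu m+\frac{\zeta\mu}{\sqrt m}\right\}\le C\beta.$$

Finally, on $\mathcal E$ the factor $rm/(\hat r\hat m)$ is at most 8 and differs from 1 by at most $C/\sqrt m$ in $L^2$. Combining this with (8) proves the claim. ∎

**Proposition 3.** *Fix $\delta\in(0,1/3)$ and define $\psi$ by (6). If $\mu\to\infty$, $m\to\infty$ and $r\to0$, then*
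$$\limsup\ \sup_{\mathcal P_0}\frac{\sqrt m}\mu\,\|\hat c_\psi-c\|\le\{18-9(1+\delta)^2\}^{-1/2}.$$

*Proof.* Fix $\eta\in(0,1/2)$. Constants may depend on $\delta$ and $\eta$, and all bounds are uniform over $\mathcal P_0$. On $[0,\infty)$, we have $3\le\Psi'\le C$ and $|\Psi''|\le C$.

In $\mathcal P_0$, we may take $J=J'+B$ with $B\sim\operatorname{Bernoulli}(c)$ independent of $(W',J')$. Put $\xi=\lambda(W')/\mu$. Then $\mathbb E\xi^2\le1$ and $\|J'/\mu-\xi\|\le\mu^{-1/2}$. It follows that
$$\|\psi(J)\|=\|\Psi(\xi)\|+o(1),\qquad \mu\,\mathbb E\Delta\psi(J')=\mathbb E\Psi'(\xi)+o(1).$$

Let $\psi_c=\psi+c\Delta\psi$. The means $\mathbb E\psi(J)$ and $\mathbb E\psi_c(J')$ share a bounded value $t$, and
$$\hat c_\psi-c=\mu\,\frac{\hat m^{-1}\sum_i\{\psi(J_i)-t\}-\hat n^{-1}\sum_j\{\psi_c(J'_j)-t\}}{\hat n^{-1}\sum_j\mu\Delta\psi(J'_j)}.$$
The functions $\psi$, $\psi_c$ and $\mu\Delta\psi$ are bounded at zero and have increments at most $C/\mu$.

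Consider the event that $\hat m\ge(1-\eta)m$, $\hat n\ge n/2$, and the denominator is at least $(1-\eta)\mathbb E\Psi'(\xi)$. By Lemma 1 and Chebyshev's inequality, it fails with probability at most $C/m=o(\mu^2/m)$. On this event, Lemma 1 bounds the $L^2$ norm of the numerator by
$$\frac{\|\psi(J)\|+C(\mu^{-1}+r)^{1/2}}{(1-\eta)\sqrt m}+\frac C{\sqrt n}=\frac{\|\Psi(\xi)\|+o(1)}{(1-\eta)\sqrt m}.$$

It remains to bound $\|\Psi(\xi)\|/\mathbb E\Psi'(\xi)$. Direct calculation gives $2\Psi'(x)-\Psi(x)^2=18-9(x+\delta)^2$. Using $x^2\ge y(2x-y)$, we obtain
$$\{\mathbb E\Psi'(\xi)\}^2\ge\mathbb E\Psi(\xi)^2\cdot\mathbb E[2\Psi'(\xi)-\Psi(\xi)^2]\ge\mathbb E\Psi(\xi)^2\,\{18-9(1+\delta)^2\}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### Lower bounds

Now $m$ and $n$ are the nominal sizes, and $r=m/n\le1/4$. It suffices to consider estimators with values in $[0,1]$.

For one description, $(P,S)=(O_0+O_1,O_0+O_2)$, where $O_0$, $O_1$ and $O_2$ are independent Poisson variables. Write their means as $o$, $o_1=\lambda-o$ and $o_2=s-o$. Let $Q$ be the law of $(P,S)$.

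For a signed measure $\sigma$ on pairs of integers, let $\nabla_1\sigma(k,l)=\sigma(k-1,l)-\sigma(k,l)$, and define $\nabla_2$ likewise in the second coordinate. The generating function of $Q$ is $\exp\{\lambda(x-1)+s(y-1)+o(x-1)(y-1)\}$. Therefore
$$\partial_\lambda Q=\nabla_1Q,\qquad \partial_sQ=\nabla_2Q,\qquad \partial_oQ=\nabla_1\nabla_2Q.\tag{10}$$

Put $\|\sigma\|_Q^2=\sum\sigma^2/Q$. For a mixture $\bar Q=\int g(\vartheta)Q_\vartheta\,d\vartheta$, the Cauchy–Schwarz inequality gives
$$\Big\|\int b(\vartheta)\sigma_\vartheta\,d\vartheta\Big\|_{\bar Q}^2\le\int\frac{b(\vartheta)^2}{g(\vartheta)}\,\|\sigma_\vartheta\|_{Q_\vartheta}^2\,d\vartheta.\tag{11}$$

**Lemma 2.** *If $o,o_1,o_2>0$, then*
$$\|\nabla_2^2Q\|_Q^2\le\frac2{o_2^2},\qquad \|\nabla_1\nabla_2^2Q\|_Q^2\le\frac2{o_1o_2^2},\qquad \|\nabla_2Q\|_Q^2\le\frac1s+\frac1{o_1}+\frac1{o_1o_2}.$$

*Proof.* Let $\Pi$ be the law of $(O_0,O_1,O_2)$, and let $d_0,d_1,d_2$ be the difference operators in its coordinates. By orthogonality of the Charlier polynomials, the measures $d_0^id_1^jd_2^k\Pi$ are orthogonal for $\|\cdot\|_\Pi$, with squared norms $i!\,j!\,k!/(o^io_1^jo_2^k)$.

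Passing to the image under the map to $(P,S)$ cannot increase the norm, again by Cauchy–Schwarz. This map turns $d_1$, $d_2$ and $d_0$ into $\nabla_1$, $\nabla_2$ and $\nabla_1+\nabla_2+\nabla_1\nabla_2$. The first two bounds follow.

For the third, let $t=o/s$. Then $\nabla_2Q$ is the image of $\{(1-t)d_2+td_0-td_1-td_1d_2\}\Pi$, and $(1-t)^2/o_2+t^2/o=1/s$. ∎

**Proposition 4.** *There are absolute constants $C$ and $n_0$ such that, for $m\ge1$, $n\ge\max(4m,n_0)$ and $\mu\ge1$,*
$$\mathcal R(\mathcal P_0)\ge C^{-1}\min\{1,\ \mu/\sqrt m,\ \sqrt{n\mu}/m\}.\tag{12}$$
*Under (4), $\liminf\sqrt m\,\mathcal R(\mathcal P_0)/\mu\ge1/3$.*

*Proof.* Fix $\eta\in(0,1/4]$. Fix a density $h$ such that $\sqrt h$ is smooth with compact support in $(0,\infty)$ and $\int x^2h<1$. Let $\mathcal I(h)=\int h'^2/h$. Constants may depend on $h$ and $\eta$. Suppose first that $n/\mu\ge K_0$ for a large constant $K_0$.

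*The prior.* Define a density $g$ by $\lambda g(\lambda)=\bar\lambda\,h(\lambda/\mu)/\mu$. The normalizing constant $\bar\lambda\asymp\mu$ is its mean. Take $K=\lceil(1+\eta)n/\bar\lambda\rceil$ descriptions, so that $K\bar\lambda\le(1+2\eta)n$. Draw $\lambda_1,\dots,\lambda_K$ independently from $g$.

For $c\in[1/4,3/4]$, let the expected number of reported crimes with description $w$ be $\lambda_w/c$. Let each be recorded with probability $c$ and, independently, surveyed with probability $cr$. Then $s_w=r\lambda_w$ and $o_w=cr\lambda_w$.

This model is in $\mathcal P_0$ if $n\le\sum\lambda_w\le2n$ and $\sum(\lambda_w^3-\mu^2\lambda_w)\le0$. The summands in the last condition have mean $\bar\lambda\mu^2(\int x^2h-1)<0$. By Hoeffding's inequality, membership fails with probability at most $3e^{-n/(C\mu)}$.

*The information.* Given $c$, the $K$ pairs of counts are independent with law $\bar Q=\int gQ\,d\lambda$. Regard $Q$ as a function of $(\lambda,c)$. By (10),
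$$\partial_cQ=r\lambda\nabla_1\nabla_2Q,\qquad \partial_\lambda Q=\{\nabla_1+r\nabla_2(1+c\nabla_1)\}Q.$$
Substituting the second identity into the first and integrating by parts gives
$$\partial_c\bar Q=-r\int(\lambda g)'\,\nabla_2Q\,d\lambda-r^2\int\lambda g\,\nabla_2^2(1+c\nabla_1)Q\,d\lambda.$$
Here $o_1\ge\lambda/2$ and $o_2\ge r\lambda/4$. By (11) and Lemma 2, the squared norm of the first term is at most
$$r\int\frac{\{(\lambda g)'\}^2}{\lambda g}\Big(1+2r+\frac8\lambda\Big)d\lambda\le\frac{r\bar\lambda\,\mathcal I(h)}{\mu^2}\Big(1+2r+\frac C\mu\Big).$$
The squared norm of the second term is at most $Cr^2$. The Fisher information $\mathcal I_c=K\|\partial_c\bar Q\|_{\bar Q}^2$ of the whole sample thus satisfies
$$\sqrt{\mathcal I_c}\le\frac{\sqrt m}\mu\Big\{(1+2\eta)\,\mathcal I(h)\Big(1+2r+\frac C\mu\Big)\Big\}^{1/2}+\frac{Cm}{\sqrt{n\mu}}.\tag{13}$$

*The risk.* Give $c$ a fixed smooth prior on $[1/4,3/4]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_{\rm prior}$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $1/(\mathbb E\mathcal I_c+\mathcal I_{\rm prior})$. Since the loss is at most 1,
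$$\mathcal R(\mathcal P_0)^2\ge\frac1{\sup_c\mathcal I_c+C}-3e^{-n/(C\mu)}.\tag{14}$$

The square of the minimum in (12) is at least $\mu/n$. For any fixed $h$ and $\eta$ and large $K_0$, (13) and (14) therefore give (12). If $\mu>n/K_0$, take $n_0=K_0$. The class then contains the class with $\mu=n/K_0$, for which the minimum is at least $1/K_0$. So (12) holds in this case too.

Under (4), (13) gives $\sup_c\mathcal I_c\le(1+2\eta+o(1))\,\mathcal I(h)\,m/\mu^2$, and the other terms in (14) are negligible. The density $h_*(x)\propto x^2e^{-3x^2/2}$ on $(0,\infty)$ has second moment 1 and $\mathcal I(h_*)=9$. Its square root vanishes linearly at zero. Smooth truncation, normalization and a slight rescaling therefore give admissible densities with $\mathcal I(h)$ arbitrarily close to 9. Letting $\eta\downarrow0$ finishes the proof. ∎

**Proposition 5.** *For $m\ge1$, $n\ge\max(4m,n_0)$, $\mu\ge1$ and $\varepsilon\in[0,1]$, the error $\mathcal R(\mathcal P)$ is at least an absolute constant times the right side of (3).*

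*Proof.* Define
$$\delta_1=b\min\{1,\mu\varepsilon^2\},\qquad \delta_2=b\min\{1,\mu\varepsilon,\sqrt{n\mu}/m\},$$
where $b\in(0,1)$ is a small absolute constant. The right side of (3) is at most the minimum in (12) plus $(\delta_1+\delta_2)/b$. It thus suffices to show that $\mathcal R(\mathcal P)\ge\delta_k/C$ for $k=1,2$.

The minimum in (12) is at least $\min\{1,\sqrt{\mu/n}\}$. We may therefore assume that $\delta_k\ge C_1\sqrt{\mu/n}$ for a large absolute constant $C_1$. In particular, $\varepsilon>0$ and $n/\mu\ge C_1^2$.

*Two priors.* Take $K=\lceil2n/\mu\rceil$ descriptions. Parametrize each by $(\lambda,y,o)$, where $s=r\lambda+y$, in the box
$$\mathcal B=[\mu/2,\mu]\times[-\varepsilon r\mu/6,\ \varepsilon r\mu/6]\times[0,r\mu/6].$$
On $\mathcal B$, we have $o_1>0$, $o_2\ge r\mu/6$ and $|s/(r\lambda)-1|\le\varepsilon/3$. Any $K$ points of $\mathcal B$ hence define a model satisfying A.1–A.3, with $c=\sum o_w/\sum s_w$. In these coordinates, (10) implies
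$$\partial_oQ=\partial_\lambda\partial_yQ-r\,\partial_y^2Q,\qquad \partial_y^2Q=\nabla_2^2Q.\tag{15}$$

Let $g_0$ be the uniform density on $\mathcal B$. Let $\phi$ be a fixed smooth density compactly supported inside the unit cube, rescaled to $\mathcal B$. Set
$$\gamma_2=-\partial_o\phi-\partial_\lambda\partial_y\phi,\qquad \gamma_1=\gamma_2+r\,\partial_y^2\phi,\qquad g_\pm=g_0\pm\delta_kr\mu\,\gamma_k.$$
The side lengths of $\mathcal B$ give
$$r\mu|\gamma_2|\le Cg_0\Big(1+\frac1{\mu\varepsilon}\Big),\qquad r\mu|\gamma_1|\le Cg_0\Big(1+\frac1{\mu\varepsilon^2}\Big).$$
Thus $g_\pm\ge g_0/2$ when $b$ is small.

Integration by parts shows that $\gamma_k$ integrates to zero against $1$, $\lambda$ and $y$, and to one against $o$. So $g_\pm$ are densities under which
$$\mathbb E\lambda=3\mu/4,\qquad \mathbb Es=3r\mu/4,\qquad \mathbb Eo=r\mu(1/12\pm\delta_k).$$
Draw the $K$ points independently from $g_+$, or all from $g_-$. For large $C_1$, Chebyshev's inequality shows that, with probability at least $0.9$, the model belongs to $\mathcal P$ and
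$$|c-(1/9\pm4\delta_k/3)|\le\delta_k/3.\tag{16}$$

*Indistinguishability.* Let $\bar Q_\pm=\int g_\pm Q$. For $k=1$, integration by parts and (15) give $\int\gamma_1Q=0$. The two priors then produce exactly the same law for the data.

For $k=2$, the same calculation gives
$$\bar Q_+-\bar Q_-=-2\delta_2r^2\mu\int\phi\,\nabla_2^2Q.$$
By (11) and Lemma 2, $\chi^2(\bar Q_+\,\|\,\bar Q_-)\le C\delta_2^2r^2$. Since $K\delta_2^2r^2\le3b^2$, the $\chi^2$ divergence between the $K$-fold products is at most $e^{3Cb^2}-1$. This is at most 1 for small $b$.

In both cases, the total variation distance between the two laws of the data is at most $1/2$. The test that selects $g_+$ when $\hat c>1/9$ therefore errs with probability at least $1/4$ under one of the priors. When it errs and (16) holds, $|\hat c-c|\ge\delta_k$. Hence $\mathcal R(\mathcal P)^2\ge(1/4-1/10)\delta_k^2$. ∎

### Estimation of the likelihood of arrest

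**Proposition 6.** *Consider a sequence of models satisfying A.1, A.4 and A.5, with $m\le n$, $\mu=o(\sqrt m)$ and $a$ bounded away from zero. Let the law of $(X,Z,R,D,A)$ be fixed, with $X$ bounded, $\mathbb E[XX^T]$ nonsingular and $\theta_0$ finite. Suppose that*
$$\sup_z|\hat\pi(z)/\pi(z)-1|+\sup_z|\hat\rho(z)/\rho(z)-1|=O_p(m^{-1/2}).$$
*Then $\hat c_\rho-ac$, $\hat N/N-1/a$ and $\hat q^*-aq^*$ are $O_p(\mu/\sqrt m)$. If $a=1$, then (2) has a unique root with probability tending to one, and $\hat\theta-\theta_0=O_p(\mu/\sqrt m)$.*

*Proof.* Let $\beta=\mu/\sqrt m$ and apply Lemma 1 with $\kappa=\sup\rho$. As in (7),
$$\bar J=ac+\int\lambda\,dp^v+O_p(\beta).$$
Since $\rho\,dp=dp^v$, the lemma with $b=\rho$ also gives
$$\frac1n\sum_j\rho(Z_j)J'_j=\int\lambda\,dp^v+O_p(\mu/\sqrt n),\qquad \frac1n\sum_j\rho(Z_j)=1+O_p(n^{-1/2}).$$
The ratio of these sums is $O_p(\mu)$. Replacing $\rho$ by $\hat\rho$ multiplies it by $1+O_p(m^{-1/2})$. Hence $\hat c_\rho=ac+O_p(\beta)$.

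Let $\omega(z)=1/\{\pi(z)c(z)\}$. We have shown that $a\hat\omega_j/\omega(Z_j)=1+O_p(\beta)$, uniformly in $j$. The function $\omega$ is bounded and $\mathbb E[D\omega(Z)\mid X]=1$. Therefore $\sum_j\omega(Z_j)/N=1+O_p(n^{-1/2})$. Because $A\le D$, we also have $\sum_jA_j/N=q^*+O_p(n^{-1/2})$. This proves the claims for $\hat N$ and $\hat q^*$.

Now let $a=1$. We have
$$\mathbb E[D\{A-\omega(Z)q(X;\theta_0)\}X]=\mathbb E[\{A-q(X;\theta_0)\}X]=0.$$
So the left side of (2), divided by $N$, is $O_p(\beta)$ at $\theta_0$. It is the gradient of a concave function whose negative Hessian is
$$N^{-1}\sum_j\hat\omega_j\,q(X_j;\theta)\{1-q(X_j;\theta)\}X_jX_j^T.$$
With probability tending to one, this matrix is positive definite for all $\theta$, and its smallest eigenvalue exceeds a fixed positive constant on the unit ball about $\theta_0$. Since $\beta\to0$, the function has a unique maximizer, at distance $O_p(\beta)$ from $\theta_0$. ∎
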